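# The Cost of Feasible Relaxation for Constrained Minimization on Weighted Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the minimization of a quadratic functional with positive diagonal Hessian, subject to conservation of flow in a network with $n$ edges. We determine how sparse and how well conditioned a spanning set of feasible directions can be at the same time. For every network and all weights there is a spanning set whose overlap and condition number are both at most $\exp(C\sqrt{\log n\log\log n})$. Gauss–Seidel relaxation along it halves the error with $n^{1+o(1)}$ coordinate updates. This is an existence theorem, and the cost of finding the directions is not counted.

Conversely, there are networks, among them weighted cubic grids, on which every relaxation schedule chosen independently of the error needs $n\exp(c\sqrt{\log n})$ explicit coordinate updates to halve the error. On these networks the same lower bound holds for the number of nonzeros times the condition number of any null-space matrix. The worst-case overhead is therefore $\exp((\log n)^{1/2+o(1)})$.

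AMS Subject Classification: 65F10, 65F50, 90C20, 05C21

Key Words: Constrained minimization, Null-space method, Relaxation, Cycle space, Lower bounds.

## SIGNIFICANCE AND EXPLANATION

An iteration can respect linear constraints by solving for Lagrange multipliers at every step, or by moving only in feasible directions. With many constraints the first course is expensive. The second needs directions that are both sparse and well conditioned.

We show that such directions exist for diagonally weighted network constraints, with a loss smaller than any power of $n$, however widely the weights vary. We also show that the loss cannot be reduced to a power of $\log n$, even for the standard discretization of flow in a three-dimensional porous medium.

## §1. Introduction

This paper concerns the following problem.

**Problem 1:** Minimize $\frac12x^TAx-x^Tr$ over the real $n$-vectors $x$ with $E^Tx=s$.

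Throughout, $A=\operatorname{diag}(a_e)$ has positive diagonal, and $E$ is the edge–vertex incidence matrix of an oriented graph with $n\ge3$ edges, with one column removed for each connected component. Parallel edges are allowed and loops are not. We call the graph with its weights $a_e$ a *network*. The feasible directions form the space $U=\ker E^T$ of *circulations*, which we assume is nonzero. We write $\langle x,x'\rangle=x^TAx'$ and $\|x\|^2=\langle x,x\rangle$.

[Dyn, Ferguson] proved that the relaxed Jacobi, Gauss–Seidel and symmetric Gauss–Seidel schemes remain convergent under general linear equality constraints. Each of their steps solves a system whose order is the number of constraints, and they point out that this confines the method to problems with few constraints. Networks are the basic example at the other extreme. There is a constraint for nearly every vertex, and the multiplier system is as hard as the whole problem. To relax without solving it, one builds the constraints into the directions.

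**Problem 2:** Find a matrix $Z$ whose columns span $U$ and for which $\operatorname{nnz}(Z)$ and $\operatorname{cond}(Z)$ are both small.

Here $\operatorname{nnz}$ counts nonzero entries, and $\operatorname{cond}(Z)$ is the ratio of the largest to the smallest nonzero eigenvalue of $Z^TAZ$. The columns may be dependent, as they are in multilevel methods.

A *relaxation step* from a feasible $x$ is

$$x\leftarrow x-\omega\, zz^T(Ax-r),\qquad z\in U,\quad \|z\|=1,\quad 0\le\omega\le2. \tag{1}$$

It changes at most $\operatorname{nnz}(z)$ coordinates. A *schedule* is a finite sequence of pairs $(z,\omega)$, and its *cost* is the sum of the numbers $\operatorname{nnz}(z)$. A schedule may depend on the network in any way, but not on $r$, $s$ or the starting point. It *halves the error* if it reduces $\|x-x_*\|$ by a factor of at least two from every feasible start, where $x_*$ solves Problem 1.

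Consider either the infimum of $\operatorname{nnz}(Z)\operatorname{cond}(Z)$ or the least cost of halving the error. We prove that, for large $n$, the worst case of each over networks with $n$ edges lies between

$$n\exp\big(c\sqrt{\log n}\big)\qquad\text{and}\qquad n\exp\big(C\sqrt{\log n\log\log n}\big). \tag{2}$$

Here and below $c$ and $C$ are positive absolute constants. Section 2 collects the tools. Section 3 proves the upper bound and section 4 the lower bound. Section 5 transfers the lower bound to cubic grids.

Problem 2 is the central difficulty of the null-space method; see [Coleman, Pothen], [Gilbert, Heath] and the survey [Benzi, Golub, Liesen]. For networks its two requirements have been met separately. [Vavasis] obtains stability independent of the weights from a minimum-weight spanning tree, whose fundamental cycles may be long. [Freedman, Hastings] construct cycle bases that use each edge $O(\log^2n)$ times, without a bound on the condition number. [Schild, Rao, Srivastava] show that, in an unweighted graph, the electrical flow across an edge has polylogarithmic $\ell_1$ norm on average.

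The closest work is [Kelner et al.], where a nearly linear number of steps (1) is taken along the fundamental cycles of a low-stretch tree. Long cycles are handled there by a data structure, which [Schaub et al.] interpret as a sparse factorization. Our lower bound counts explicit updates, so it does not apply to such implicit methods. It shows that some device of this kind is necessary if relaxation is to reach cost $n\log^{O(1)}n$. We know of no published result giving either side of (2).

Three questions are left open: the factor $\sqrt{\log\log n}$ in the exponent, the cost of constructing $Z$, and whether the upper bound can be attained by a basis. The lower bound applies to bases as well as to spanning sets.

## §2. Preliminaries

For $z\in U$, let $z\otimes z$ be the operator $x\mapsto\langle z,x\rangle z$ on $U$. Adjoints and operator norms on $U$ refer to $\langle\cdot,\cdot\rangle$. Since $z^T(Ax_*-r)=0$, step (1) multiplies the error by $I-\omega\,z\otimes z$, which has norm at most one.

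A *vector circulation* $F$ assigns a vector $F(e)\in\mathbb R^d$ to each edge so that each coordinate is a circulation. With $|\cdot|$ the Euclidean norm, put

$$\langle F,F'\rangle=\sum_ea_eF(e)\cdot F'(e),\qquad \|F\|^2=\langle F,F\rangle,\qquad \langle F,z\rangle=\sum_ea_ez(e)F(e)\in\mathbb R^d .$$

Inequalities between functions on edges are meant edge by edge. For an edge set $S$ we write $y(S)=\sum_{e\in S}y(e)$.

We use two elementary facts about real flows.

- Every flow is a positive combination of cycles and source-to-sink paths that follow its direction on each edge.
- A flow with integer divergence is a convex combination of integer flows with the same divergence, each obtained by rounding every entry up or down. This follows from the total unimodularity of incidence matrices.

**Theorem 2.1:** Let $H$ be a connected graph with at most $W$ edges, $W\ge3$, and positive capacities $h$. The following hold with $\alpha=C\log^3W\ge1$.

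- (a) There is a rooted tree $T$ of height at most $\alpha/2$ whose leaves are the vertices of $H$, and there is a unit flow $p_{uv}$ in $H$ from $u$ to $v$ for each pair of vertices, with the following property. For a tree edge $t$, let $h(t)$ be the capacity of the cut of $H$ that it induces. If demands $d_{uv}\ge0$, routed along $T$, load each $t$ by at most $h(t)$, then $\sum d_{uv}|p_{uv}|\le\alpha h$.
- (b) There is a random spanning tree $S$ of $H$ such that $\mathbb E\sum_{e\notin S}h(e)|\chi_{e,S}|\le\alpha h$, where $\chi_{e,S}$ is the unit circulation on the fundamental cycle of $e$.

**Proof:** Part (a) is the hierarchical routing theorem of [Räcke 2002]. Part (b) is the minimax dual of the low-stretch spanning tree theorem of [Elkin et al.]. For this duality see [Räcke 2008] and [Andersen, Feige]. ∎

**Theorem 2.2:** Let $X$ be a sum of independent random positive semidefinite operators of norm at most one, in dimension $d$.

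- (a) If $\mathbb EX\succeq\mu I$, then $\Pr(\lambda_{\min}(X)\le\mu/2)\le de^{-\mu/8}$.
- (b) If $\mathbb EX\preceq\mu I$, then $\Pr(\lambda_{\max}(X)\ge2\mu)\le de^{-\mu/3}$.

**Proof:** These are the matrix Chernoff inequalities of [Tropp]. ∎

The next lemma will remove all dependence on the range of the weights. Its proof adapts the ball-packing and girth argument of [Awerbuch, Azar, Bartal].

**Lemma 2.3:** Let the $n$ edges of a graph $G$ be ordered and have positive lengths $y$. Whenever the ends of $e$ are connected by earlier edges, let $d_e$ be their distance through earlier edges. Then $\sum d_e\le C(\log n)^2y(G)$.

**Proof:** The edges with $d_e\le y(G)/n$ contribute at most $y(G)$. The others fall into $O(\log n)$ ranges $D<d_e\le2D$. Fix a range, and put $g=2\lceil\log_2n\rceil$ and $\delta=D/(3g)$. At most $y(G)/\delta$ edges have $y(e)>\delta$. Call the remaining edges in the range *short*.

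Regard edges as segments and process the short edges in order. When $e$ is processed, measure distance in the graph of all edges earlier than $e$. Assign each end of $e$ to an existing center within distance $\delta$, if there is one. Otherwise make that end a center, assign it to itself, and record its present open ball of radius $\delta/2$.

Each recorded ball has length at least $\delta/2$, because $d_e>D$. The balls are disjoint, because distances only decrease as edges are added. Hence there are at most $2y(G)/\delta$ centers.

Form a multigraph on the centers with one edge for each short edge. If it had a cycle of at most $g$ edges, counting loops and double edges, the last edge $e$ of that cycle would satisfy $d_e\le3g\delta=D$. So there is no such cycle. Breadth-first search finds such a cycle in any graph of minimum degree at least three with at most $n$ vertices. Hence our multigraph can be dismantled by deleting vertices of degree at most two, and it has at most $4y(G)/\delta$ edges.

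The range therefore contributes at most $2D\cdot5y(G)/\delta=30g\,y(G)$. ∎

## §3. Existence of Efficient Schemes

**Theorem 3.1:** Let $\Lambda=\exp(C\sqrt{\log n\log\log n})$. Every network with $n$ edges has circulations $z_1,\dots,z_J$ of norm one such that

- (a) every edge lies in the support of at most $\Lambda$ of them, and
- (b) $\|x\|^2\le\sum_j\langle x,z_j\rangle^2\le\Lambda\|x\|^2$ for all $x\in U$.

In particular $Z=[z_1,\dots,z_J]$ has $\operatorname{nnz}(Z)\le n\Lambda$ and $\operatorname{cond}(Z)\le\Lambda$.

The main step is a decomposition of vector circulations. Decomposing into simple cycles is not enough, because an edge of large capacity would lie in very many thin cycles. We thicken the flow in stages and round it on the way back.

**Lemma 3.2:** Let $F$ be a vector circulation on a graph with capacities $b$. Assume that

- (a) $|F|\le b$,
- (b) $b\ge\tau>0$, and
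- (c) $\sum_eb(e)\le W\tau$, where $W\ge3$.

Then $F$ is a finite sum $\sum_j\mu_jv_j\psi_j$, where $\mu_j>0$, $v_j\in\mathbb R^d$, $|v_j|\le1$, and the $\psi_j$ are real circulations satisfying, on every edge,

$$\sum_j\mu_j\psi_j(e)^2\le\Theta\,b(e)^2,\qquad\sum_{j:\ \psi_j(e)\ne0}\mu_j\le\Theta .$$

Here $\Theta=\exp(C\sqrt{\log W\log\log W})$.

**Proof:** Take $\alpha$ from Theorem 2.1. Fix an integer $K>2\alpha$ and put $\beta_k=(2\alpha)^{2k}$. We prove the following by induction on $k$. If (a)–(c) hold and $\sum b(e)<(K/2\alpha)^k\tau$, then there is a decomposition in which each $\psi_j$ takes values in $\tau\mathbb Z$ and

$$|\psi_j|\le\beta_kb,\qquad\sum_j\mu_j|\psi_j|\le\beta_kb,\qquad\sum_{j:\ \psi_j(e)\ne0}\mu_j\le K\beta_k. \tag{3}$$

For $k=0$ there are no edges. Let $k\ge1$ and write $\beta=\beta_{k-1}$. We may scale so that $\tau=1$ and treat each connected component separately. The graph has at most $W$ edges.

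*Step 1: Thicken.* Call $e$ *heavy* if $b(e)\ge K$, and *light* otherwise. Apply Theorem 2.1 with the truncated capacities $h=\min(b,K)$.

Keep $F$ on the heavy edges. For each light edge $e$, send $F(e)$ along the path in $T$ between its ends. This gives a vector circulation $F'$ on the union of $T$ and the heavy edges, with $|F'(t)|\le h(t)$ on tree edges.

If $h(t)<K$, no heavy edge crosses the cut of $t$. Then $t$ is a bridge of the union, so $F'(t)=0$. Delete all such $t$. Give the remaining tree edges capacity $h(t)$ and the heavy edges capacity $b$. All capacities are now at least $K$.

Each original edge crosses at most $\alpha$ tree cuts, so the new total capacity is at most $2\alpha\sum b(e)$. The induction hypothesis therefore applies with $\tau=K$. It gives $F'=\sum\mu_jv_j\psi_j'$ with integer-valued $\psi'_j$.

*Step 2: Return to the graph.* Write $\psi_j'=\eta_j+\xi_j$, where $\eta_j$ is its part on the heavy edges and $\xi_j$ its part on $T$. The flow $\xi_j$ is conserved at the inner nodes of $T$, so it splits into leaf-to-leaf paths that follow its direction. Replace each path from $u$ to $v$ by the same multiple of $p_{uv}$.

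This gives a flow $\varphi_j$ on the original graph, and $\eta_j+\varphi_j$ is a circulation. Apply Theorem 2.1(a) to the demands of a single $j$, and then to their sum with weights $\mu_j$. We obtain

$$|\varphi_j|\le\alpha\beta h,\qquad\sum_j\mu_j|\varphi_j|\le\alpha\beta h .$$

*Step 3: Round.* Since $\eta_j$ is integral, $\varphi_j$ has integer divergence. Write $\varphi_j$ as a convex combination of integer roundings $\varphi$ with that divergence. For each $\varphi$, take the circulation $\eta_j+\varphi$ as a term of the decomposition, with vector $v_j$ and the corresponding share of $\mu_j$. Rounding never reverses a sign, so the mean of $|\varphi(e)|$ is exactly $|\varphi_j(e)|$.

*Step 4: Decompose the remainder.* Let $F''=F-\sum_j\mu_jv_j(\eta_j+\varphi_j)$. This vector circulation equals the light part of $F$ minus $\sum\mu_jv_j\varphi_j$. Hence $|F''|\le(1+\alpha\beta)h$.

For every spanning tree $S$ we have $F''=\sum_{e\notin S}F''(e)\chi_{e,S}$. Average over the trees of Theorem 2.1(b). For each $S$ and each $e\notin S$ with $F''(e)\neq0$, take $\chi_{e,S}$ as a further term, with weight $\Pr(S)|F''(e)|$ and vector $F''(e)/|F''(e)|$. These terms satisfy $\sum\mu|\chi|\le\alpha(1+\alpha\beta)h$.

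We now verify (3). All terms are integral and are bounded by $\beta b+\alpha\beta h+1\le4\alpha^2\beta b$. The weighted sum of their absolute values is at most

$$\beta b+\alpha\beta h+\alpha(1+\alpha\beta)h\le4\alpha^2\beta b .$$

A term is nonzero at $e$ only if its $\eta_j$, $\varphi$ or $\chi$ is nonzero there. The first possibility has total weight at most $K\beta$, by induction. A nonzero integer has absolute value at least one, so the other two have total weight at most

$$\big(\alpha\beta+\alpha(1+\alpha\beta)\big)h(e)\le3\alpha^2\beta K .$$

Since $\beta_k=4\alpha^2\beta$, this proves (3).

Finally, choose $k=\lceil\sqrt{\log W/\log\log W}\,\rceil$ and $K=\lfloor2\alpha W^{1/k}\rfloor+1$. Then $(K/2\alpha)^k>W$, and (3) gives the lemma with $\Theta=K\beta_k^2$. ∎

The next lemma is the dual form of Theorem 3.1.

**Lemma 3.3:** Let $F$ be a vector circulation on a network $G$ with $n$ edges, and let $y$ be a positive function on the edges. Assume that

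$$|\langle F,z\rangle|^2\le\|z\|^2\,y(\operatorname{supp}z)\qquad\text{for all }z\in U. \tag{4}$$

Then $\|F\|^2\le\Gamma\,y(G)$, where $\Gamma=\exp(C\sqrt{\log n\log\log n})$.

**Proof:** Put $\rho=16n^5$. For an integer $w$, say that $e$ has *class* $w$ if $\rho^{w-1}<a_e\le\rho^w$. Let $U_w$ consist of the circulations supported on classes at most $w$. Let $F_w$ be the coordinatewise orthogonal projection of $F$ onto $U_w\ominus U_{w-1}$. Then $F=\sum F_w$ and $\|F\|^2=\sum\|F_w\|^2$. At most $n$ of the $F_w$ are nonzero, and we consider only those.

A coordinate $x$ of $F_w$ is orthogonal to $U_{w-1}$. A cycle that follows the direction of $x$ has positive inner product with $x$, so it must contain an edge of class $w$. Decomposing $x$ into such cycles shows that every $|x(e)|$ is at most the sum of $|x|$ over class $w$. By the Cauchy–Schwarz inequality,

$$|F_w(e)|\le m_w:=\sqrt n\,\rho^{-(w-1)/2}\|F_w\|\qquad\text{for all }e .$$

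We next reduce the support of $F_w$. Order the edges by increasing weight. Whenever $e$ closes a cycle with earlier edges, let $C_e$ be a $y$-shortest such cycle. The cycles $C_e$ with $e$ of class at most $w$ form a basis of $U_w$. Let $S_w$ consist of the edges of classes $w-1$ and $w$ together with their cycles $C_e$. Lemma 2.3 gives

$$\sum_wy(S_w)\le C(\log n)^2y(G). \tag{5}$$

Expand $F_w$ in this basis and discard the terms with $e$ of class at most $w-2$. The result is supported in $S_w$. Let $S_w^-$ be the part of $S_w$ in classes at most $w-2$. Subtract circulations on $S_w^-$ so that, within $S_w^-$, the result is supported on a forest. Call the outcome $\tilde F_w$.

The circulation $\tilde F_w$ agrees with $F_w$ on classes $w-1$ and $w$. Its value on a forest edge is a signed sum of those values across a cut, so $|\tilde F_w|\le nm_w$. Therefore

$$\|F_w-\tilde F_w\|^2\le n\rho^{w-2}(2nm_w)^2=\frac{\|F_w\|^2}{4n}.$$

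It follows that $\sum_w\|F_w-\tilde F_w\|\le\frac12\|F\|$, and so

$$\sum_w\langle F,\tilde F_w\rangle\ge\tfrac12\|F\|^2. \tag{6}$$

On $S_w$ put $\tau=\|F_w\|/\sqrt{n\rho^w}$ and $b=\max(|\tilde F_w|,\tau)$. Then

$$\sum_{e\in S_w}a_eb(e)^2\le5\|F_w\|^2,\qquad\sum_{e\in S_w}b(e)\le n^3\sqrt\rho\,\tau\le4n^6\tau .$$

Apply Lemma 3.2 to $\tilde F_w$ on $S_w$, with $W=4n^6$. By (4) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\langle F,\tilde F_w\rangle\le\sum_j\mu_j|\langle F,\psi_j\rangle|&\le\Big(\sum_j\mu_j\|\psi_j\|^2\Big)^{1/2}\Big(\sum_j\mu_j\,y(\operatorname{supp}\psi_j)\Big)^{1/2}\\&\le\sqrt5\,\Theta\,\|F_w\|\,y(S_w)^{1/2}.\end{aligned}$$

Summing over $w$ and using (5) and (6) gives $\|F\|^2\le C\Theta^2(\log n)^2y(G)$. ∎

**Proof of Theorem 3.1:** We use a minimax argument, as in [Räcke 2008], followed by sampling, as in [Spielman, Srivastava].

Let $Y$ be a positive semidefinite operator on $U$ with trace one, and let $y$ be a probability vector on the edges. We claim that some unit $z\in U$ satisfies

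$$3\Gamma\langle Yz,z\rangle\ge y(\operatorname{supp}z).$$

Take as coordinates of $F$ the orthonormal eigenvectors of $3\Gamma Y$, each multiplied by the square root of its eigenvalue. Then $|\langle F,z\rangle|^2=3\Gamma\langle Yz,z\rangle$ and $\|F\|^2=3\Gamma$. If the claim failed, (4) would hold with the positive function $y+1/n$. Lemma 3.3 would then give $3\Gamma\le2\Gamma$, which is false.

The pairs $(z\otimes z,1_S)$ with $\|z\|=1$ and $\operatorname{supp}z\subseteq S$ form a compact set. Apply the minimax theorem to its convex hull and the set of pairs $(Y,y)$. This yields a random unit circulation $z$, taking finitely many values, such that

$$\Pr(z(e)\ne0)\le3\Gamma\lambda\quad\text{for all }e,\qquad\text{where }\lambda=\lambda_{\min}(\mathbb E\,z\otimes z).$$

Necessarily $0<\lambda\le1$. Draw $J=\lceil16\log(2n)/\lambda\rceil$ independent copies of $z$. Apply Theorem 2.2(a) to $\sum z_j\otimes z_j$, and Theorem 2.2(b) to the number of supports containing each edge. The total failure probability is at most $ne^{-J\lambda/8}+ne^{-\Gamma J\lambda}<1$.

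Hence for some outcome $\sum z_j\otimes z_j\succeq I$, and every edge lies in at most $6\Gamma J\lambda\le\Lambda$ supports. This proves (a) and the left inequality in (b). The right inequality follows by summing $\langle x,z_j\rangle^2\le\sum_{e\in\operatorname{supp}z_j}a_ex(e)^2$ over $j$. ∎

**Corollary 3.4:** With the directions of Theorem 3.1, the following hold from every feasible start.

- (a) The Jacobi step $x\leftarrow x-\Lambda^{-1}ZZ^T(Ax-r)$ multiplies $\|x-x_*\|$ by at most $1-1/\Lambda$.
- (b) For $0<\omega<2$, one sweep of (1) through $z_1,\dots,z_J$, in any order, multiplies $\|x-x_*\|^2$ by at most $1-\omega(2-\omega)/(9\Lambda^2)$.

In particular, the Gauss–Seidel scheme halves the error at cost at most $14n\Lambda^3$.

**Proof:** Part (a) is immediate from Theorem 3.1(b). Part (b) is the usual argument for successive subspace correction [Xu].

Number the directions in sweep order. Let $\epsilon_j=\epsilon_{j-1}-t_jz_j$ be the successive errors, where $t_j=\omega\langle\epsilon_{j-1},z_j\rangle$. Then

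$$\|\epsilon_0\|^2-\|\epsilon_J\|^2=\frac{2-\omega}{\omega}\sum_jt_j^2,\qquad\langle\epsilon_0,z_j\rangle=\frac{t_j}\omega+\sum_{i<j}t_i\langle z_i,z_j\rangle .$$

The matrix with entries $|\langle z_i,z_j\rangle|$ is dominated entrywise by the Gram matrix of the functions $|z_j|$. That Gram matrix has norm at most $\Lambda$, by Theorem 3.1(a). Hence Theorem 3.1(b) gives

$$\|\epsilon_0\|^2\le\Big(\frac1\omega+\Lambda\Big)^2\sum_jt_j^2\le\frac{9\Lambda^2}{\omega^2}\sum_jt_j^2,$$

which proves (b). For $\omega=1$, the error is halved by $\lceil13\Lambda^2\rceil$ sweeps, each of cost at most $n\Lambda$. ∎

## §4. A Lower Bound for All Schedules

**Theorem 4.1:** For every sufficiently large $n$ there is a network with $n$ edges, all of weight $1$ or $n^{-2}$, such that

- (a) every $Z$ whose columns span $U$ has $\operatorname{nnz}(Z)\operatorname{cond}(Z)\ge n\exp(c\sqrt{\log n})$, and
- (b) every schedule that halves the error has cost at least $n\exp(c\sqrt{\log n})$.

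Part (b) also holds for the expected cost of a random schedule that halves the expected error norm from every feasible start.

Both parts follow from one certificate. Call a positive semidefinite operator $Y$ on $U$ a *witness* if

$$\|Yx\|\le\operatorname{nnz}(x)\,\|x\|\qquad\text{for all }x\in U .$$

**Lemma 4.2:** Let $Y$ be a witness. Then every $Z$ whose columns span $U$ has $\operatorname{nnz}(Z)\operatorname{cond}(Z)\ge\operatorname{tr}Y$. Every schedule as in Theorem 4.1, deterministic or random, has expected cost at least $\frac14\operatorname{tr}Y$.

**Proof:** Scale $Z$ so that the largest eigenvalue of $Z^TAZ$ is one. Its columns then satisfy $\|z_j\|\le1$ and $\sum z_j\otimes z_j\succeq I/\operatorname{cond}(Z)$. Thus

$$\frac{\operatorname{tr}Y}{\operatorname{cond}(Z)}\le\sum_j\langle Yz_j,z_j\rangle\le\operatorname{nnz}(Z).$$

For a schedule, let $P_k$ be the error operator after $k$ steps, and let $P$ be the final one. Then $\|P_k\|\le1$ and $I-P=\sum_k\omega_k(z_k\otimes z_k)P_{k-1}$. Hence

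$$\operatorname{tr}\big(Y(I-P)\big)=\sum_k\omega_k\langle Yz_k,P_{k-1}^*z_k\rangle\le2\sum_k\operatorname{nnz}(z_k).$$

Take expectations. Since $\|\mathbb EP\|\le\frac12$, the left side has expectation at least $\frac12\operatorname{tr}Y$. ∎

We now construct a network with a witness of large trace. Fix $L\ge1$, and put $\sigma=4^L$ and $q=32^L$. Note that $q\ge\sigma^2L$. We build graphs $T_0,\dots,T_L$, where $T_j$ has $2q^j$ distinguished vertices called *terminals*. The pattern of connections is the polynomial design familiar from [Nisan, Wigderson].

The graph $T_0$ is a single edge, called a *resistor*. Both of its ends are terminals.

Given $T_{j-1}$, label its terminals by distinct polynomials $\pi$ over $\mathbb F_q$ of degree at most $j$ with $\pi(0)=0$. There are $q^j\ge2q^{j-1}$ such polynomials. Take $q^2$ disjoint copies of $T_{j-1}$, indexed by $\mathbb F_q^2$. Add a new vertex for each polynomial $\pi+\gamma$, where $\pi$ is a label and $\gamma\in\mathbb F_q$. For each $\xi\in\mathbb F_q$, join this vertex by a *wire of level $j$* to terminal $\pi$ of the copy $(\xi,\pi(\xi)+\gamma)$. The result is $T_j$, and the new vertices are its terminals. Two properties are immediate.

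- (P1) Each terminal of each copy of $T_{j-1}$ meets exactly one wire of level $j$. The $q$ wires from a terminal of $T_j$ enter different copies.
- (P2) For two distinct terminals of $T_j$, at most $j$ copies receive wires from both.

Finally, join a new *root* to each terminal of $T_L$ by a wire of level $L+1$.

In any copy of $T_j$, the wires below a terminal form a tree with $q^j$ leaves, and these leaves are ends of distinct resistors. The trees below the terminals of the copy partition its vertices.

Realize each wire of level $j$ as a path of $q^{j-1}$ edges, and call the resulting graph $H_L$. It has $q^{2L}$ resistors, and the wires of each level contain $2q^{2L}$ edges in all. So $H_L$ has

$$N=N_L=(2L+3)q^{2L}$$

edges. For a circulation $x$ on $H_L$, let $Qx\in\mathbb R^{2q^L}$ list the currents leaving the root. Let $R(x)^2$ be the sum of $x(e)^2$ over the resistors.

**Lemma 4.3:** Every circulation $x$ on $H_L$ satisfies

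$$|Qx|\le\sqrt2\,q^{L/2}R(x),\qquad|Qx|\le\sqrt{12}\;2^{-L}q^{-L/2}\operatorname{nnz}(x)\,R(x).$$

**Proof:** Write $\zeta=Qx$ and $\nu=\operatorname{nnz}(x)$. Each $\zeta_i$ is a signed sum of the currents in the $q^L$ resistors below terminal $i$, and each resistor occurs in two of these sums. The first inequality follows from the Cauchy–Schwarz inequality.

If $\zeta\ne0$, then $\nu\ge q^L$. So for the second inequality it suffices to prove

$$|\zeta|^2\le12\,\nu R(x)^2/\sigma. \tag{7}$$

The current is constant along each wire. Call a wire or resistor *active* if it carries current, and call a terminal of a copy active if the wire above it is active. If $n_j$ wires of level $j$ are active, then

$$\sum_{j=1}^{L+1}q^{j-1}n_j\le\nu. \tag{8}$$

If $n_{L+1}>\sigma$, then $q^L\le\nu/\sigma$, and (7) follows from the first inequality. Assume therefore that $n_{L+1}\le\sigma$.

Regard each wire as a single edge again. We construct a potential $u$ on the vertices of $T_L$. It will equal $\zeta_i$ at each active terminal $i$ of $T_L$, and it will take equal values at the two ends of each active wire of $T_L$.

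The construction is recursive. It receives a copy of $T_j$ with at most $\sigma$ active terminals, an interval $I$ of length $2^{j+1-L}|\zeta|$, and prescribed values in $I$ at the active terminals. We start with $T_L$ and $I=[-|\zeta|,|\zeta|]$.

Give each inactive terminal of the copy the midpoint of $I$ as its value. If $j=0$, stop. Otherwise *mark* all wires of level $j$ that descend from the active terminals. Call a subcopy of $T_{j-1}$ *good* if it receives at most one marked wire and has at most $\sigma$ active terminals. Call it *bad* otherwise.

- For a good subcopy, the upper ends of the incoming wires carry the midpoint of $I$ and at most one other value. These values lie in one closed half of $I$. Recurse with that half, prescribing at each active terminal the value at the upper end of its wire.
- For a bad subcopy, give the whole tree below each incoming wire the value at the upper end of that wire. Call a resistor of the subcopy *exceptional* if one of its ends lies below a marked incoming wire. Every other resistor of the subcopy has the midpoint value at both ends.

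This defines $u$ with the required properties. The difference of $u$ across an exceptional resistor is at most $2|\zeta|$. Across any other resistor it is at most $2^{1-L}|\zeta|$.

We count the marked wires of level $j$ that enter bad subcopies. By (P1) and (P2), each active terminal has at most $\sigma L$ wires that share a subcopy with another marked wire. This accounts for at most $\sigma Ln_{j+1}$ wires in all. Each remaining one is the only marked wire into a subcopy with more than $\sigma$ active terminals, so there are at most $n_j/\sigma$ of these.

A wire of level $j$ has $q^{j-1}$ leaves below it. By (8), the number of exceptional resistors is at most

$$\sum_{j=1}^Lq^{j-1}\Big(\sigma Ln_{j+1}+\frac{n_j}\sigma\Big)\le\nu\Big(\frac{\sigma L}q+\frac1\sigma\Big)\le\frac{2\nu}\sigma .$$

There are at most $\nu$ active resistors. The squared differences of $u$ across them therefore sum to at most

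$$4|\zeta|^2\Big(\frac{2\nu}\sigma+4^{-L}\nu\Big)=\frac{12\nu|\zeta|^2}\sigma .$$

Now sum by parts in $T_L$. Wires contribute nothing, since each has either zero current or zero potential difference. Hence

$$|\zeta|^2=\sum_iu(i)\zeta_i=\sum_{\text{resistors }e}x(e)\big(u(\operatorname{tail}e)-u(\operatorname{head}e)\big)\le R(x)\,|\zeta|\sqrt{12\nu/\sigma}.$$

This is (7). ∎

**Proof of Theorem 4.1:** Take the largest $L$ with $N_L\le n$. Since $\log_2N_L=10L^2+O(\log L)$, we have $L\ge c\sqrt{\log n}$. Give the resistors of $H_L$ weight $1$ and all other edges weight $n^{-2}$.

Then $R(x)\le\|x\|$, and the two inequalities of Lemma 4.3 give

$$\|Q^*Qx\|\le\|Q\|\,|Qx|\le5\cdot2^{-L}\operatorname{nnz}(x)\|x\| .$$

So $Y=\frac152^LQ^*Q$ is a witness.

To estimate its trace, fix a terminal $i$ of $T_L$. Each of the $q^L$ leaves below $i$ determines a simple cycle. It runs from the root down to that leaf, crosses the resistor, and returns to the root through a different terminal of $T_L$. Let $x_i$ be the average of the unit circulations on these cycles.

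Then $(Qx_i)_i=1$ and $R(x_i)^2=q^{-L}$, and no current exceeds one. Hence $\|x_i\|^2\le q^{-L}+Nn^{-2}\le2q^{-L}$, and

$$\operatorname{tr}Q^*Q=\sum_i\sup_{x\ne0}\frac{(Qx)_i^2}{\|x\|^2}\ge2q^L\cdot\frac{q^L}2=q^{2L}. \tag{9}$$

Now take $\lfloor n/N\rfloor$ disjoint copies of $H_L$, and add isolated edges of weight $1$ until there are $n$ edges. The direct sum of the witnesses is a witness. Its trace is at least

$$\frac{n\,2^L}{10(2L+3)}\ge4n\exp\big(c\sqrt{\log n}\big)$$

for large $n$. Lemma 4.2 completes the proof. ∎

## §5. Application to Flow in a Porous Medium

Consider incompressible Darcy flow in a cube divided into $p^3$ cells, with no flow through the boundary. The cell-centered finite volume scheme has one unknown flux for each interior face. The fluxes minimize $\frac12\sum a_ex(e)^2$ subject to mass balance in every cell, where $a_e$ is the reciprocal of the transmissibility of face $e$. This is Problem 1 on the grid graph $\{0,\dots,p-1\}^3$, which has $n=3p^2(p-1)$ edges. Its circulations are the discrete divergence-free fields.

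For constant coefficients, relaxation along divergence-free functions on a hierarchy of grids underlies efficient multigrid methods; see [Hiptmair] and [Chen]. Such a hierarchy has $O(\log n)$ levels, with bounded overlap on each level. One might hope to handle rough coefficients by adapting the functions to the medium. Theorem 3.1 shows that this is always possible with overlap and condition number $n^{o(1)}$. The next theorem shows that they cannot always both be polylogarithmic.

**Theorem 5.1:** For all sufficiently large $p$ there are weights in $\{n^{-8},1,n^8\}$ on the $p\times p\times p$ grid for which the conclusions of Theorem 4.1 hold. In particular, if the columns of $Z$ span the divergence-free fields and each face lies in at most $k$ of their supports, then

$$k\operatorname{cond}(Z)\ge\exp\big(c\sqrt{\log n}\big).$$

**Proof:** Take the largest $L$ with $2N\le p$, where $N=N_L$. Again $L\ge c\sqrt{\log n}$. Put $w=\lfloor p/N\rfloor\ge2$. Number the edges of $H_L$ from zero, and do the same for its at most $N$ vertices.

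Represent vertex $v$ by the grid line $\{(\cdot,v,0)\}$. Represent edge $e=(v,v')$ by a simple path $P_e$ in the slab with first coordinate in $[ew,(e+1)w)$, as follows. The path starts at $(ew,v,0)$, rises to height one, runs to $(ew,0,1)$ and rises again. It then snakes, plane by plane, through all points of height at least two in the first $w-1$ planes of the slab. Finally it steps into the last plane, moves above the line of $v'$, and descends to it.

Each $P_e$ has at least $\ell=(w-1)p(p-2)$ edges, and

$$p^3/8\le N\ell\le n .$$

When $e$ is a resistor, give the first edge of $P_e$ weight $1$. Give all other edges of the lines and paths weight $n^{-8}$. Give every remaining edge weight $n^8$ and call it *insulating*.

For a grid circulation $x$, let $\bar x(e)$ be the current on the first edge of $P_e$. Let $\bar Qx$ list the currents of $\bar x$ leaving the root of $H_L$.

Suppose that $\|x\|=1$. The absolute currents on the insulating edges sum to at most $\delta=n^{-7/2}$. Hence the current varies by at most $2\delta$ along each $P_e$. Call $e$ *full* if every edge of $P_e$ carries current. There are at most $\operatorname{nnz}(x)/\ell$ full edges, and $|\bar x(e)|\le2\delta$ on the others.

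The restriction of $\bar x$ to the full edges thus has divergence of $\ell_1$ norm at most $2\delta+2N\delta+4N\delta\le8N\delta$. Cancel this divergence along a spanning forest of the full edges. We obtain a circulation $x'$ on $H_L$ with $\operatorname{nnz}(x')\le\operatorname{nnz}(x)/\ell$, at Euclidean distance at most $8N^{3/2}\delta\le1/n$ from $\bar x$. In particular $R(x')\le2$.

Apply Lemma 4.3 to $x'$. Since $2^Lq^{L/2}\ell\le N\ell\le n$ and $\operatorname{nnz}(x)\ge1$, the error $1/n$ can be absorbed, and we get

$$|\bar Qx|\le3q^{L/2},\qquad|\bar Qx|\le8\cdot2^{-L}q^{-L/2}\operatorname{nnz}(x)/\ell .$$

Therefore $Y=\frac1{24}2^L\ell\,\bar Q^*\bar Q$ is a witness on the grid.

The cycles used to prove (9) lift to simple cycles along the lines and paths. The lifted averages have squared norm at most $q^{-L}+n^{-7}\le2q^{-L}$, so (9) holds for $\bar Q$ as well. Hence

$$\operatorname{tr}Y\ge\frac{2^L\ell\,q^{2L}}{24}\ge\frac{2^Lp^3}{192(2L+3)}\ge4n\exp\big(c\sqrt{\log n}\big).$$

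Lemma 4.2 gives the conclusions of Theorem 4.1. The last assertion follows from $\operatorname{nnz}(Z)\le kn$. ∎
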